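# How Deep Must a Convex Network Be? Sharp Rates in Frequency and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Input convex networks with maxout gates can approximate every convex function. We determine how many layers they need when their width is unlimited. For a paraboloid perturbed by a ripple of frequency $n$, whose amplitude is a small fixed fraction of what convexity allows, the required depth is $\Theta(\log\log n)$ in dimensions two and three, $\Theta(\sqrt{\log n})$ in dimension four, and $\Theta(\log n)$ from dimension five on. On the corresponding class of twice differentiable targets, the error at depth $L$ is therefore $\exp(-e^{\Theta(L)})$, $\exp(-\Theta(L^2))$ and $\exp(-\Theta(L))$, respectively. The fast rates are lost just below two derivatives. For every $\alpha<1$ we construct a strongly convex $C^{1,\alpha}$ function of two variables that needs depth $\Theta(\log(1/\varepsilon))$ for accuracy $\varepsilon$. This determines the approximation depth of convex functions in the plane and of convex bodies in $\mathbb R^3$.

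## 1 Introduction

Many learning problems call for a model that is convex in its input, such as a transport potential or a cost to be minimized. Input convex networks guarantee this by combining affine functions through nonnegative sums and maxima. For unconstrained networks, one wide hidden layer is universal. For convex networks, the standard universality argument takes the maximum of many tangent planes, which costs $O(\log(1/\varepsilon))$ layers of binary maxima and makes no use of sums. How much of this depth can be traded for width?

We first answer this question one frequency at a time. A ripple of frequency $n$ can be added to $|x|^2/2$ with amplitude of order $n^{-2}$ before convexity fails. One layer produces a single plane wave at this amplitude. A general ripple contains about $n^d$ waves, however, and they compete for the same curvature. Additional layers allow the curvature to be shared, at a rate that depends sharply on the dimension $d$. The required depth has order

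$$
\Lambda_d(n)=\begin{cases}\log\log n,& d=2,3,\\ \sqrt{\log n},& d=4,\\ \log n,& d\ge5.\end{cases}
$$

The transition has a simple source. Grouping the cells of a ripple into blocks of side $m$ costs a factor $m^{d/2}$, while a function that varies only from block to block needs $m^2$ times less curvature. These effects balance at $d=4$.

In low dimension, then, width can reduce depth exponentially. We show that this does not extend to all convex functions. A target in the plane that concentrates its curvature on a Cantor set needs logarithmic depth at every width. For general convex targets, the tangent plane construction is thus optimal up to a constant factor in every fixed dimension $d\ge2$. For $d=1$ one layer suffices.

## 2 Prior Work

Input convex networks were introduced in [1] and shown to be universal in [2]. Versions with maxout gates appear in [3, 4], and [4] shows that they approximate quadratics with exponentially fewer parameters than ReLU versions. Without sign constraints, two hidden layers represent every continuous piecewise affine function [5].

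A convex network in $d$ variables builds a polytope in $\mathbb R^{d+1}$ from Minkowski sums and convex hulls of unions. [6] shows that the depth needed for exact representation is unbounded in $\mathbb R^4$, and leaves $\mathbb R^3$ open. [7] treats $\mathbb R^3$ in the weaker model with ReLU gates. The closest works on approximation are [8, 9], which show that a simplex cannot be approximated arbitrarily well below its exact depth. That depth depends only on the dimension, so these results give no growth in $1/\varepsilon$.

Our proofs borrow several ideas. The first layer of our construction is the Fourier expansion of [10], and the division of a table into blocks is in the spirit of circuit synthesis [11]. Gaussian complexities are bounded layer by layer in [12], and [13] uses complexity bounds to prove inapproximability. After a normalization step, that method handles $d\ge5$, but it gives nothing for $d\le4$. Our planar argument, like [14], follows a quantity that grows by a bounded factor per layer. Its target adapts the nested radial stretchings of quasiconformal theory [15].

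## 3 Background

### 3.1 The Network Model

Let $\mathcal C_0$ be the affine functions on $\mathbb R^d$, and let

$$
\mathcal C_{L+1}=\Big\{\sum_{j=1}^M\max(g_j,h_j):\ M\ge1,\ g_j,h_j\in\mathcal C_L\Big\}.
$$

These are the input convex maxout networks of depth $L+1$, with no limit on the width or on the size of the weights. The classes are increasing convex cones, invariant under affine changes of variable. Write $\overline{\mathcal C}_L$ for the closure under locally uniform convergence. It contains the depth-$L$ networks of [1] with any convex nondecreasing activations, so our lower bounds apply to those too.

Put $q(x)=|x|^2/2$. Errors are measured uniformly on $\Omega=[-6d,6d]^d$. By rescaling, the size of this cube affects only constants. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $d$ and, where relevant, on the fixed parameters $a$ and $\alpha$ below.

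### 3.2 Normalizing a Network

Let $\|F\|_1$ be the mean of $|F|$ over $\Omega$, and let $\mathcal K$ be the convex functions on $\mathbb R^d$ with $\|F\|_1\le2$. By the standard interior estimate for convex functions, these are bounded by $C$ and $C$-Lipschitz on $\Omega/2$. Set $\mathcal U_L=\{F\in\mathcal C_L:\|F\|_1\le1\}$.

**Lemma 1.** *Every $F\in\mathcal U_{L+1}$ agrees on $[-1,1]^d$ with an element of $C\cdot\operatorname{conv}\{\max(g,h):g,h\in\mathcal U_L\}$.*

*Proof.* Subtract from each summand a supporting affine function at $0$. This gives $F=\ell+\sum_jF_j$, where $F_j=\max(g_j,h_j)\ge0$ and $\ell$ supports $F$ at $0$. Hence $\|\ell\|_1+\sum_j\|F_j\|_1\le C$.

Suppose $g_j(x_0)\ge0$ for some $x_0\in[-1,1]^d$. Relative to the uniform distribution on $\Omega$, the density $1+3\langle x_0,x\rangle/(6d)^2$ has barycenter $x_0$ and values in $[1/2,3/2]$. Jensen's inequality gives
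$$0\le\tfrac32\|(g_j)_+\|_1-\tfrac12\|(g_j)_-\|_1,$$
so $\|g_j\|_1\le4\|F_j\|_1$. If there is no such $x_0$, then $F_j=h_j\ge0$ on $[-1,1]^d$, and we replace $g_j$ by $h_j$. Treat $h_j$ in the same way, and rescale each summand. ∎

### 3.3 Entropy and Gaussian Width

The entropy of a set at radius $e$ is the logarithm of its covering number. Bronshtein's theorem [16] states that uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^d$ have entropy at most $Ce^{-d/2}$ in the uniform norm.

For a bounded set $A$ in a Euclidean space $E$, let $w(A)=\mathbb E\sup_{v\in A}\langle\gamma,v\rangle$, where $\gamma$ is a standard Gaussian in $E$. This width is unchanged by translations and convex hulls, and is additive over Minkowski sums and products. We also use the following facts [17].

- **(G1)** A 1-Lipschitz map does not increase $w$ (Sudakov–Fernique).
- **(G2)** A set of radius $\tau$ in a $k$-dimensional subspace has width at most $\tau\sqrt k$.
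- **(G3)** If $A_1,\dots,A_K$ lie in a ball of radius $\tau$, then $w(\bigcup A_i)\le\max_i w(A_i)+\tau\sqrt{2\log K}$.
- **(G4)** If $A$ has entropy $\mathcal E(e)$, then $w(A)\le C\eta\sqrt{\dim E}+C\int_\eta^\infty\sqrt{\mathcal E(e)}\,de$ for every $\eta\ge0$ (Dudley).

## 4 Depth as a Function of Frequency

A *ripple of frequency $n$* is a real finite sum $u=\sum_\xi c_\xi e^{i\langle\xi,x\rangle}$ with $|\xi|\le n$. By Bernstein's inequality, each directional derivative multiplies its uniform norm on $\mathbb R^d$ by at most $n$. The targets

$$
\mathcal B_n=\{q+u:\ u\text{ is a ripple of frequency }n,\ \|u\|_\infty\le a/n^2\}
$$

therefore have Hessians between $(1-a)I$ and $(1+a)I$.

**Theorem 1.** *Let $d\ge2$. There is $a_d\in(0,1)$ such that the following hold for every fixed $0<a\le a_d$ and all large $n$.*

1. *At some depth $L\le C\Lambda_d(n)$, every target in $\mathcal B_{n'}$, $1\le n'\le n$, can be approximated to arbitrary accuracy.*
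2. *If $\mathcal C_L$ approximates every target in $\mathcal B_n$ to within $a/(2n^2)$, then $L\ge c\Lambda_d(n)$.*

To express this in terms of accuracy, let $\mathcal S$ consist of the functions $q+\sum_{j\ge0}u_j$, where $u_j$ is a ripple of frequency $2^j$ and $\sum_j4^j\|u_j\|_\infty\le a$. This is a ball of Besov type $B^2_{\infty,1}$ around $q$.

**Corollary 1.** *The least depth that approximates all of $\mathcal S$ to within $\varepsilon$ is $\Theta(\Lambda_d(1/\varepsilon))$.*

*Proof.* Truncating the series at $j=J$ costs at most $a4^{-J}$ and leaves a convex combination of targets in $\mathcal B_{2^j}$, $j\le J$. Conversely, $\mathcal B_{2^J}\subset\mathcal S$. In each direction, take $2^J$ of order $\varepsilon^{-1/2}$. ∎

### 4.1 The Upper Bound

For $L\ge1$, define the curvature needed to carry a function $u$ by

$$
\kappa_L(u)=\inf\{t\ge0:\ tq+u\in\overline{\mathcal C}_L\}.
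$$

Every convex function of one linear form lies in $\overline{\mathcal C}_1$, and hence so does every convex quadratic. The cost $\kappa_L$ is nonincreasing in $L$, translation invariant, and zero on affine functions. It is positively homogeneous and subadditive, also along uniformly convergent series. Moreover,

$$
\kappa_L(u(\cdot/m))=m^{-2}\kappa_L(u),\qquad 
\kappa_{L+1}(\max(u,v))\le\max(\kappa_L(u),\kappa_L(v)).\tag{1}
$$

For a unit vector $e$ we have $\kappa_1(\phi(\langle e,\cdot\rangle))\le\|\phi''\|_\infty$. A smooth periodic function with Fourier coefficients $c_\xi$ thus satisfies

$$
\kappa_1(u)\le\sum_\xi|\xi|^2|c_\xi|.\tag{2}
$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and is supported in $[-\frac13,\frac13]^d$. For $S\subset\mathbb Z^d$, let $P_S(x)=\sum_{i\in S}\chi(x-i)$. For $N$ a power of two, let $A_L(N)$ be the maximum of $\kappa_L(P_S)$ over sets $S$ with period $N$ in each coordinate. The Fourier coefficient of $P_S$ at $\xi\in(2\pi/N)\mathbb Z^d$ has modulus at most $|\hat\chi(\xi)|$, so (2) gives

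$$
A_1(N)\le CN^d,\qquad \kappa_1(\pm P_{\mathbb Z^d})\le C.\tag{3}
$$

**Lemma 2.** *For powers of two $2\le m\le N$,*
$$
A_{L+1}(N)\le Cm^{d/2}\big(1+A_L(m)+m^{-2}A_L(N/m)\big).
$$

*Proof.* Let $J=\{1,\dots,m/2\}^d$. The unit cells centered at the points of $J$ fill a cube $z+[-m/4,m/4]^d$. Call $I+mT$ a *rectangle* if $I\subset J$ and $T\subset\mathbb Z^d$ has period $N/m$. Then

$$
P_{I+mT}(x)=\max\Big(0,\ P_{I+m\mathbb Z^d}(x)+P_T\big(\tfrac{x-z}{m}\big)-1\Big).
$$

Indeed, on the translate of the cube by $mb$, the term $P_T$ equals $1$ if $b\in T$ and $0$ otherwise. Outside these cubes both sides vanish. By (1), a rectangle costs at most $A_L(m)+m^{-2}A_L(N/m)$ at depth $L+1$.

The complement of a rectangle is a disjoint union of $2^d+1$ translated rectangles. Since $-P_S=P_{\mathbb Z^d\setminus S}-P_{\mathbb Z^d}$, the negative of a rectangle costs at most $C(1+A_L(m)+m^{-2}A_L(N/m))$.

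It remains to write the indicator of an $N$-periodic set $S$ as a combination of translated rectangles with total absolute weight at most $Cm^{d/2}$. After splitting $S$ into $2^d$ parts and translating, we may assume $S\subset J+m\mathbb Z^d$. For $b\in\mathbb Z^d$ and $j\in J$, put $y_b(j)=1$ if $j+mb\in S$, and $y_b(j)=-1$ otherwise. For $\sigma$ uniform in $\{\pm1\}^J$, symmetry gives

$$
\mathbb E\big[\operatorname{sgn}\langle y_b,\sigma\rangle\,\sigma_j\big]
=y_b(j)\,\frac{\mathbb E|\sum_i\sigma_i|}{|J|}.
$$

The last fraction is at least $(3|J|)^{-1/2}$ by Khintchine's inequality. For each $\sigma$, the array $\operatorname{sgn}\langle y_b,\sigma\rangle\sigma_j$ is a signed sum of four rectangles. The indicator of $S$ is $(1+y_b(j))/2$, so it has the required representation. ∎

For $d\le4$, we claim that

$$
A_L(N)\le K^LN^{b_L},\qquad b_1=d,\qquad b_{L+1}=b_L\,\frac{d/2+b_L}{2+2b_L},\tag{4}
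$$

where $K$ depends only on $d$. The cases $L=1$ and $N=1$ follow from (3). For the induction step, write $b=b_L\le d$ and $t=b/(2+2b)$, and let $m$ be the least power of two that is at least $N^t$. Since $b-t(2+b)=tb$, each term in the parentheses of Lemma 2 is at most $CK^LN^{tb}$. This proves (4).

If $d\le3$, then $b_{L+1}\le\frac34b_L$. If $d=4$, then $1/b_{L+1}=1/b_L+1/(2+b_L)$, so $b_L\le6/L$. The next lemma spends a few more layers to bring the cost down to a constant.

**Lemma 3.** *For large $N$, there is a depth $D\le C\Lambda_d(N)$ such that $\kappa_D(\pm P_S)\le C$ for every $N$-periodic $S$.*

*Proof.* Let $2\le m\le N$ be a power of two. Choose an $m$-periodic $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac13,\frac13]$, vanishes on $[\frac23,m-\frac23]$, and has $|\omega''|\le C$. Split $S$ by residues into $m^d$ sets $j+mT$. Checking on the support of each bump, and off all the supports, gives

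$$
P_{j+mT}(x)=\max\Big(0,\ P_{\mathbb Z^d}(x)+\sum_{k=1}^d\big(\omega(x_k-j_k)-1\big)+P_T\big(\tfrac{x-j}m\big)-1\Big).
$$

Each of these functions costs at most $C+m^{-2}A_L(N/m)$ at depth $L+1$. Their maximum is $P_S$, so by (1) the same bound holds for $P_S$ at depth $D=L+1+d\log_2m$.

For $d\ge5$, take $L=1$ and $m=N$. For $d\le4$, take the least admissible $m$ with $m^2\ge K^LN^{b_L}$, or $m=N$ if there is none. The cost is then at most $C$, and $D\le C(L+b_L\log N)$. Choose $L=\lceil C\log\log N\rceil$ for $d\le3$, and $L=\lceil\sqrt{\log N}\rceil$ for $d=4$. Negative signs are handled by complements, as before. ∎

*Proof of Theorem 1, part 1.* Let $q+u\in\mathcal B_{n'}$. All derivatives of $\tilde u(x)=(n')^2u(x/n')/a$ are bounded by $1$. It suffices to find a function that agrees with $\tilde u$ on $n'\Omega$ and costs at most $C$ at depth $D+1$, with $C$ independent of $a$. Rescaling then proves the claim for $a\le1/C$. Apply Lemma 3 with $N$ the least power of two above $12dn+4$.

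A smooth periodic partition of unity splits $\tilde u$ into $8^d$ pieces, each supported in a translate of $\mathbb Z^d+[-\frac18,\frac18]^d$. Consider one piece, and translate it to this position. Let $\psi$ be a smooth 1-periodic cutoff, with values in $[0,1]$, that equals $1$ on this set and vanishes outside $\mathbb Z^d+[-\frac14,\frac14]^d$.

Expanding in a Fourier series on the unit cell centered at $i$ writes the piece there as $\sum_va_v(i)v(x)$. Here $v$ runs over $\psi\cos2\pi\langle\xi,\cdot\rangle$ and $\psi\sin2\pi\langle\xi,\cdot\rangle$ for $\xi\in\mathbb Z^d$, and

$$
|a_v(i)|\le C(1+|\xi|)^{-d-3},\qquad \kappa_1(\pm v)\le C(1+|\xi|)^2.
$$

Keep the coefficients on the cells that meet the domain, and extend them with period $N$.

If $\mathbf 1_S$ denotes the indicator of the cells indexed by $S$, then

$$
v\mathbf 1_S=\max(0,\ v+2P_S-P_{\mathbb Z^d})-P_S.
$$

Hence $\kappa_{D+1}(v\mathbf 1_S)\le C(1+|\xi|)^2$. Any coefficient array $y$ with values in $[-1,1]$ equals $-1+\int_{-1}^1\mathbf 1_{\{y>t\}}dt$. So the term with index $v$ costs at most $C(1+|\xi|)^{-d-1}$, and these costs are summable. ∎

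### 4.2 The Lower Bound

Let $1/r$ be the largest power of two not exceeding $n/(2\pi\sqrt d)$. Let $X$ be the set of centers of the dyadic cubes of side $r$ in $[0,1]^d$. We restrict all functions to $X$ and take widths with respect to the norm $\|v\|^2=|X|^{-1}\sum_{x\in X}v(x)^2$.

For dyadic $R\in[2r,1]$, let $\Pi_R$ be the orthogonal projection onto functions that are affine on each dyadic cube of side $R$. Its rank is $(d+1)R^{-d}$. Its norm on $\ell^\infty$ is at most $1+3d$, because the standardized coordinates on a cube are bounded by $\sqrt3$. Put $H_R=I-\Pi_R$ and

$$
\theta_l(R)=R^{d/2-2}\,w(H_R\,\mathcal U_l).
$$

This measures how much detail a network of depth $l$ can produce below scale $R$. Note that $\theta_0=0$.

The function $H_RF$ is typically of size $R^2$, but it can be much larger near a crease of $F$. The following lemma shows that these large values contribute little width. It is proved in the Appendix. Write $[y]_\tau$ for $y$ clipped to $[-\tau,\tau]$.

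**Lemma 4.** *For $d\in\{2,3,4\}$ and $t\ge1$,*
$$
w\big\{H_RF-[H_RF]_{tR^2}:F\in\mathcal K\big\}\le CR^{2-d/2}\,t^{-1/104}\log n.
$$

**Lemma 5.** *Let $d\in\{2,3,4\}$ and $c_0=1/208$. If $m$ is a power of two and $mR\le1$, then*
$$
\theta_{l+1}(R)\le Cm^{2-d/2}\theta_l(mR)+Cm^{-c_0}\log n.
$$

*Proof.* By Lemma 1, it suffices to bound the width of the functions $H_R\max(g,h)$ with $g,h\in\mathcal U_l$. Put $\tau=\sqrt m\,R^2$. Lemma 4 accounts for everything except
$$\Gamma(g,h)=[H_R\max(g,h)]_\tau .$$
The map $\Gamma$ is 1-Lipschitz on the product space, and its values have norm at most $\tau$.

Partition $\mathcal U_l$ into sets $A$ such that $\Pi_{mR}A$ has radius at most $r^2$. By a volume bound, $\exp(C(mR)^{-d}\log n)$ sets suffice. By (G2), each satisfies
$$w(A)\le w(H_{mR}\mathcal U_l)+Cr^2(mR)^{-d/2}.$$
By (G1), $w(\Gamma(A\times A'))\le w(A)+w(A')$ for any two such sets. Applying (G3) gives

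$$
w\big(\Gamma(\mathcal U_l\times\mathcal U_l)\big)\le2w(H_{mR}\mathcal U_l)+C\tau(mR)^{-d/2}\sqrt{\log n}.
$$

Multiply by $R^{d/2-2}$, and use $m^{(1-d)/2}\le m^{-c_0}$. ∎

*Proof of Theorem 1, part 2.* Consider the translates, centered at the points of $X$, of the Fejér kernel
$$\prod_{k=1}^d\Big(\frac{r\sin(\pi x_k/r)}{\sin\pi x_k}\Big)^2 .$$
They are nonnegative ripples of frequency $n$ and they sum to $1$. Each equals $1$ at its center and $0$ on the rest of $X$. So for every $\sigma\in\{\pm1\}^X$, some target in $\mathcal B_n$ equals $q+a\sigma/n^2$ on $X$.

Let $F_\sigma\in\mathcal C_L$ approximate this target to within $a/(2n^2)$. Then $F_\sigma\in C\,\mathcal U_L$. Taking $\sigma$ to be the signs of the Gaussian vector shows that

$$
w\{F_\sigma-q\}\ge cr^{2-d/2}.\tag{5}
$$

*The case $d\ge5$.* Lemma 1 and (G1) give $w(\mathcal U_{l+1})\le Cw(\mathcal U_l)$, and (G2) gives $w(\mathcal U_0)\le C$. Thus $r^{2-d/2}\le C^{L+1}$, and $L\ge c\log n$.

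For $d\le4$, note that (G2) gives $w\{\Pi_R(F_\sigma-q)\}\le Cr^2R^{-d/2}$. This is at most half the bound in (5) when $R=R_*$ is a large enough constant dyadic multiple of $r$. Therefore

$$
\theta_L(R_*)\ge c.\tag{6}
$$

In particular $L\ge1$.

*The case $d=4$.* Let $m$ be the largest power of two with $m^LR_*\le1$. Applying Lemma 5 $L$ times gives $\theta_L(R_*)\le C^Lm^{-c_0}\log n$. By (6), $\log m\le C(L+\log\log n)$. The maximality of $m$ now gives
$$\log n\le CL(L+\log\log n),$$
so $L\ge c\sqrt{\log n}$.

*The case $d=2,3$.* Put $p=209$, so that $1-pc_0=-c_0$. Let $m$ be the largest power of two with $m^{p^L}R_*\le1$. Define
$$m_l=m^{p^{L-l}},\qquad R_L=R_*,\qquad R_{l-1}=m_lR_l .$$
All these scales are at most $1$. Since $m_l^{2-d/2}m_{l-1}^{-c_0}\le m_l^{-c_0}$, Lemma 5 and induction give $\theta_l(R_l)\le C^lm_l^{-c_0}\log n$. As before, (6) yields
$$\log n\le Cp^L(L+\log\log n),$$
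so $L\ge c\log\log n$. ∎

## 5 Rougher Targets in the Plane

Any Lipschitz convex function on $\Omega$ is within $\varepsilon$ of the maximum of its tangent planes on a grid of spacing proportional to $\varepsilon$. So depth $O(\log(1/\varepsilon))$ always suffices. Theorem 1 shows that in low dimension ripples cannot supply a matching lower bound. A target with many nested scales does.

**Theorem 2.** *For every $d\ge2$ and $0<\alpha<1$, there is a strongly convex $f\in C^{1,\alpha}(\Omega)$ such that, for every $L$,*
$$
\inf_{F\in\mathcal C_L}\ \sup_\Omega|F-f|\ge C^{-L-1}.
$$

*Proof.* It suffices to treat $d=2$. In higher dimension, add the squares of the other coordinates to the target and restrict the network to the plane.

**The discs.** We first find numbers $0<\delta<\lambda<1$ and $\nu$, and points $z_1,\dots,z_k$, with three properties:

- the closed discs $B(z_i,\lambda)$ are disjoint and lie in the open unit disc;
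- every line passes within $2\delta$ of at most $\nu$ of the points;
- $k\lambda>\nu+1$ and $\log\lambda/\log\delta>\alpha$.

Take the points of $5\lambda\mathbb Z^2$ in $B(0,\frac12)$, so that $k\ge c/\lambda^2$. Move each independently and uniformly within distance $\lambda$. Put $\delta=\eta\lambda$. For a fixed line, at most $C/\lambda$ points can land within $3\delta$ of it, and each does so with probability at most $C\eta$. Hoeffding's inequality and a union bound over a net of $O(\delta^{-2})$ lines give $\nu\le C\eta/\lambda$ with positive probability, once $\lambda$ is small in terms of $\eta$. These constants are absolute. Choosing first $\eta$ and then $\lambda$ small gives all three properties.

The unit disc $B_0$ has level $0$. The children of a level-$j$ disc $B(z,\delta^j)$ are the $k$ discs $B(z+\delta^jz_i,\delta^{j+1})$.

**The target.** Define $\phi$ on $[0,\infty)$ by $\phi(s)=s^2/2$ for $s\ge\lambda$, and $\phi'(s)=\min(\lambda s/\delta,\lambda)$ for $s\le\lambda$. Then $\phi(|y|)$ is convex, continuously differentiable, and at most $|y|^2/2$.

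Start with $f_0=q$. Suppose that $f_j$ is convex and equals $(\lambda/\delta)^jq$ plus an affine function on each level-$j$ disc. Around the center $z'$ of a child, put $y=(x-z')/\delta^j$. There $f_j$ is $(\lambda\delta)^j|y|^2/2$ plus an affine function. Obtain $f_{j+1}$ by replacing $|y|^2/2$ with $\phi(|y|)$ on $|y|\le\lambda$, for every child. Convexity is a local property, so $f_{j+1}$ is convex. It has the required form on the discs of level $j+1$.

The gradient of $f_j-f_{j-1}$ is bounded by $\lambda^j$ and is $C(\lambda/\delta)^j$-Lipschitz. Hence $f_j$ converges uniformly to a convex $f_\infty$, and on $\Omega$

$$
|\nabla f_\infty(x)-\nabla f_\infty(x')|\le C\sum_{j\ge0}\lambda^j\min(1,\delta^{-j}|x-x'|)\le C|x-x'|^\alpha .
$$

Let $f=f_\infty+q$. We have $f_\infty\le f_j$, with equality on the boundary of each level-$j$ disc. For such a disc with center $z$, and any unit vector $e$, it follows that

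$$
f(z+\delta^je)+f(z-\delta^je)-2f(z)\ge(\lambda\delta)^j.\tag{7}
$$

**A seminorm.** For a Lipschitz function $u$, let $o_B(u)=\min_\ell\operatorname{Lip}_B(u-\ell)$, where $\ell$ is linear. Define

$$
\Phi_j(u)=\sum_{B\text{ of level }j}o_B(u),\qquad 
\|u\|_*=\operatorname{Lip}_{B_0}(u)+\sup_j\frac{\Phi_j(u)}{(\nu+1)^j}.
$$

We claim that

$$
\big\|\,|u|\,\big\|_*\le(1+3k/\delta)\,\|u\|_*.\tag{8}
$$

Let $Z_j$ be the sum of $\operatorname{Lip}_B(u)$ over the level-$j$ discs in which $u$ has a zero. On the other discs $u$ has constant sign, so $\Phi_j(|u|)\le\Phi_j(u)+Z_j$.

Suppose a level-$j$ disc $B$ contains a zero $x_0$, and let $\ell$ attain $o_B(u)$. Every zero $x\in B$ satisfies $|\ell(x-x_0)|\le2\delta^jo_B(u)$. If $|\nabla\ell|>2o_B(u)/\delta$, all these zeros lie within $\delta^{j+1}$ of a line, so at most $\nu$ children contain one. Otherwise $\operatorname{Lip}_B(u)\le3o_B(u)/\delta$. Summing over $B$ gives

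$$
Z_{j+1}\le\nu Z_j+(3k/\delta)\,\Phi_j(u).
$$

By induction, $Z_j\le(3k/\delta)(\nu+1)^j\|u\|_*$. This proves (8).

**The comparison.** Since $2\max(g,h)=g+h+|g-h|$, Lemma 1 and (8) give $\|F\|_*\le C^{L+1}$ for all $F\in\mathcal U_L$.

Suppose $F\in\mathcal C_L$ is within $(\lambda\delta)^j/8$ of $f$. Then $F\in C\,\mathcal U_L$, and (7) gives $o_B(F)\ge\lambda^j/4$ on each of the $k^j$ discs of level $j$. Therefore

$$
\frac14\Big(\frac{k\lambda}{\nu+1}\Big)^j\le C^{L+1}.
$$

Since $k\lambda>\nu+1$, this fails when $j$ is a large enough constant multiple of $L+1$. ∎

The result carries over to convex bodies. For the planar target $f$, let $K\subset\mathbb R^3$ be the convex hull of the points $(\nabla f(x),\,f(x)-\langle\nabla f(x),x\rangle)$, $x\in\Omega$. Its support function satisfies $h_K(x,1)=f(x)$ on $\Omega$. A polytope $P$ of depth $L$, in the sense of [6, 8], has $h_P(\cdot,1)\in\mathcal C_L$. Approximating $K$ to Hausdorff distance $\varepsilon$ therefore takes depth $\Theta(\log(1/\varepsilon))$. In particular the exact depth of polytopes in $\mathbb R^3$ is unbounded, which is the case left open in [6].

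## 6 Discussion

The amount of depth that width can replace in a convex network depends on both dimension and smoothness. For ripples on a paraboloid, the saving is exponential in dimensions two and three, quadratic in dimension four, and at most a constant factor beyond. With slightly fewer than two derivatives, it is at most a constant factor already in the plane.

Our bounds match up to constants that depend on the dimension, and we have not determined these constants. The fast constructions use very wide layers and take maxima of two nonlinear features, so they do not give upper bounds for ReLU gates. The lower bounds of Corollary 1 hold for the larger class of all functions with Hessian between $(1-a)I$ and $(1+a)I$. Whether the upper bounds for $d\le4$ extend to that class remains open.

## Appendix

## A Proof of Lemma 4

### A.1 Large Values Are Rare

Let $F\in\mathcal K$. For a dyadic cube $B\subset[0,1]^d$ with side $R$ and center $z$, let $s_B$ be the diameter of the set of subgradients of $F$ on the ball of radius $\sqrt dR$ about $z$. Then

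$$
\sum_{B\text{ of side }R}s_B\le CR^{1-d},\qquad |H_RF|\le CRs_B\ \text{ on }B\cap X.\tag{9}
$$

For the first bound, put
$$m_B=\sum_{k=1}^d\big(F(z+2dRe_k)+F(z-2dRe_k)-2F(z)\big).$$
After subtracting a supporting affine function at $z$, $F$ lies between $0$ and $m_B$ on the convex hull of the points $z\pm2dRe_k$. This hull contains the ball of radius $2\sqrt dR$, so $s_B\le2m_B/R$. The $k$th second differences telescope along each row of cubes in direction $e_k$, leaving at most $CR$ per row. Thus $\sum_Bm_B\le CR^{2-d}$.

The second bound holds because $F$ is within $CRs_B$ of an affine function on $B$, and $\Pi_R$ acts cube by cube with bounded $\ell^\infty$ norm.

Let $g_\tau(y)=[y]_{2\tau}-[y]_\tau$. This function is 1-Lipschitz and bounded by $\tau$, and it vanishes for $|y|\le\tau$. Also $y-[y]_\tau=\sum_{j\ge0}g_{2^j\tau}(y)$. By summing a geometric series, it suffices to prove the bound of Lemma 4 for

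$$
V=\{v_F=g_\tau(H_RF):F\in\mathcal K\},\qquad\tau=tR^2.
$$

We may assume $t\le C/R$, since otherwise $V=\{0\}$.

By (9), each $v_F$ is supported on a fraction at most $C/t$ of $X$. So $V$ has radius at most $C\tau/\sqrt t$. Moreover, if $|F-F'|\le e$ on $[0,1]^d$, then $\|v_F-v_{F'}\|\le Ce/\sqrt t$. By Bronshtein's theorem,

$$
V\text{ has entropy at most }Ce^{-d/2}\text{ at radius }Ce/\sqrt t.\tag{10}
$$

### A.2 Dimensions Three and Four

For $d=3$, (G4) and (10) give
$$w(V)\le Ct^{-1/2}\tau^{1/4}=CR^{1/2}t^{-1/4}.$$
For $d=4$, apply (G4) with $\eta=r^2/\sqrt t$. Since $|X|=r^{-4}$, this gives $w(V)\le Ct^{-1/2}\log n$.

### A.3 Dimension Two

Here (10) alone gives $w(V)\le CR$. This suffices for bounded $t$, so assume that $t$ is large. We gain a power of $t$ by showing that $F$ is essentially a function of one variable near most of its creases.

Let $\zeta$ be the largest power of two with $\zeta^{26}\le t$. Consider the dyadic squares $B$ of side $\rho=\zeta^2R$, which lies in $[2R,1]$. Call $B$ *active* if $v_F$ does not vanish on it. By (9), an active square has $s_B\ge ctR$, so there are at most $C/(\tau\zeta^2)$ of them.

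Let $G_B$ be the convex hull of the subgradients that define $s_B$, and put $\beta=tR/\zeta^3$. We divide the active squares into three types.

**Steep squares.** These have $s_B>\zeta^4tR$. By (9), their total area is at most $C\rho/(\zeta^4tR)=C/(t\zeta^2)$.

**Round squares.** These are not steep, and $G_B$ has width at least $\beta$ in every direction. By Blaschke's inradius theorem, $G_B$ then contains a disc of radius $\beta/3$. Let $p_B$ be its center, and let $z$ be the center of $B$. The subgradient inequality gives, for all $x\in\mathbb R^2$,

$$
F(x)-F(z)-\langle p_B,x-z\rangle\ge\tfrac\beta3|x-z|-3s_B\rho.
$$

So if $|p-p_B|\le\beta/6$, then $F-\langle p,\cdot\rangle$ has a minimizer, and all its minimizers lie within $18\zeta^7\rho$ of $z$. Each $p$ therefore belongs to at most $C\zeta^{14}$ of the discs of radius $\beta/6$ about the points $p_B$. These discs lie in a ball of radius $C$, so there are at most $C\zeta^{14}/\beta^2$ round squares. Their total area is at most $C\zeta^{24}/t^2\le C/(t\zeta^2)$.

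It follows that the part of $v_F$ on steep and round squares has norm at most $C\tau/(\zeta\sqrt t)$.

**Thin squares.** These are the remaining active squares. On each, some directional derivative of $F$ varies by less than $\beta$. Let $e_B$ be a unit vector perpendicular to that direction. Then on $B$,

$$
F(x)=\phi_B(\langle e_B,x-z\rangle)+\text{affine}+O(\tau/\zeta),
$$

because $\beta\rho=\tau/\zeta$. Here $\phi_B$ is convex and $s_B$-Lipschitz on $[-\rho,\rho]$, with $\phi_B(0)=0$. The affine term is removed by $H_R$.

Describe $F$ by listing its thin squares and recording, for each one, the direction $e_B$ to accuracy $r^2$, the number $s_B$ rounded up to a power of two, and the profile $\phi_B$ to accuracy $\tau/\zeta$. We count the profiles by Bronshtein's theorem in one variable. By Cauchy–Schwarz and (9), the logarithm of the number of descriptions is at most

$$
\frac{C\log n}{\tau\zeta^2}+C\sup_F\sum_{B\text{ thin}}\Big(\frac{s_B\rho\,\zeta}{\tau}\Big)^{1/2}
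\le\frac{C\log n}{\tau\zeta^2}+C\Big(\frac1{\tau\zeta^2}\cdot\frac\zeta\tau\Big)^{1/2}
\le\frac{C\log n}{\tau\sqrt\zeta}.
$$

If $F$ and $F'$ have the same description, then $|v_F-v_{F'}|\le C\tau/\zeta$ on their thin squares. The support bound and the estimate for steep and round squares now give $\|v_F-v_{F'}\|\le C\tau/(\zeta\sqrt t)$.

In (G4), use (10) below this radius and the count of descriptions above it. We obtain

$$
w(V)\le\frac C{\sqrt t}\left(\sqrt{\frac\tau\zeta}+\tau\sqrt{\frac{\log n}{\tau\sqrt\zeta}}\right)
\le CR\,\zeta^{-1/4}\sqrt{\log n}\le CR\,t^{-1/104}\log n.
$$

This completes the proof. ∎
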